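# Imitation from a Frozen Diffusion Score Is as Hard as Learning the Whole Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-guided imitation learning rewards a policy through a pre-trained diffusion model, evaluated at learner states that have been corrupted with fresh noise. Score distillation uses its teacher in the same way. Existing imitation guarantees assume that the policy optimizer succeeds, and leave open how many score evaluations this takes. We determine the worst-case number up to polynomial factors in the dimension $d$: it is the description length $\log|\Pi|$ of the policy class, for description lengths up to $\exp(d^{1/200})$. With fewer evaluations, no learner is guaranteed to find even one low-cost state. This holds in a one-step environment, with unlimited computation, and with a score that is accurate at every point. On the same instances, a single demonstration suffices, as do $\widetilde O(d)$ evaluations of the same score along a reverse diffusion. Drawing fresh noise therefore causes a superpolynomial loss that no discriminator, noise weighting or policy optimizer can repair. The matching upper bound uses one on-policy evaluation per episode and applies in any known environment with smooth occupancies.

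## 1 Introduction

Adversarial imitation learning trains a policy against a classifier that separates learner states from demonstrations (Ho & Ermon, 2016). Two recent methods, SMILING (Wu et al., 2025) and DGAIL (Anonymous, 2027), use the demonstrations only to pre-train a diffusion model. They then freeze the model, add Gaussian noise to the states the learner visits, and turn the expert score at those points into a reward. Both methods bound the imitation gap in terms of residual errors, including the error of the policy optimizer. Neither analysis says whether the score signal is informative enough to make these errors small at a reasonable cost.

There is good reason to expect that it is. Reverse diffusion generates a sample from essentially any distribution with $\widetilde O(d)$ score evaluations, however complicated the distribution may be (Benton et al., 2024). A reward built from the same scores, at the same noise levels, might be expected to lead a policy to expert states just as directly. The two uses differ in one respect. A sampler carries its noisy iterate from step to step, whereas the reward draws all of its noise anew for each evaluation.

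We show that this difference changes the complexity of the problem. We construct experts whose states are sparse in one of $M$ hidden bases. Any learner that sees the score only at freshly diffused states needs $M/\mathrm{poly}(d)$ evaluations to find one such state, and $M$ may be as large as $\exp(d^{1/200})$. Conversely, $\widetilde O(d\log|\Pi|)$ on-policy evaluations recover the entire expert occupancy to constant Hellinger accuracy. In our construction $\log|\Pi|\le d^3M$, so finding one expert-like state costs about as much as learning the whole expert. We know of no earlier superpolynomial query separation between this use of a diffusion model and sampling from it.

## 2 Related Work

**Score-guided imitation and distillation.** DGAIL writes the diffusion Fisher divergence as a game against a vector-field discriminator, and SMILING fits a second score model to learner data. Both call the frozen prior only at freshly diffused learner states. So do the gradients of score distillation sampling (Poole et al., 2023), variational score distillation (Wang et al., 2023) and distribution matching distillation (Yin et al., 2024). Lukoianov et al. (2024) traced the over-smoothing of score distillation sampling to its independently drawn noise, and replaced that noise by DDIM inversion. Their diagnosis concerns one update rule. Our lower bound covers every algorithm with this form of access.

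**Query complexity of diffusion sampling.** When the score may be evaluated anywhere, Xun & Price (2026) proved an $\widetilde\Omega(\sqrt d)$ lower bound using random codebooks. Chen et al. (2026) and Wang & Zhang (2026) showed that the optimal count lies between about $\sqrt d$ and $d$, depending on the score error. Kou & Wang (2026) bounded the number of parallel rounds. These lower bounds are polynomial in $d$ and use scores that are accurate in mean square. Ours concerns more restricted access, is superpolynomial, and holds for uniformly accurate scores.

**Sources of the techniques.** Hiding structure behind Gaussian low-order moments is familiar from statistical query lower bounds (Diakonikolas et al., 2017). We also use randomized rounding as in replicable learning (Impagliazzo et al., 2022), a description-length union bound as in adaptive data analysis (Dwork et al., 2015), and the standard conditioning of Haar matrices (Rangan et al., 2019). Our upper bound adapts the algorithm of Liu et al. (2026), who combine exponential weights with truncated likelihood ratios for on-policy distillation. The additional step is an inequality along the heat flow that lets their scheme run on state-only score feedback.

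## 3 Preliminaries

### 3.1 Environments and Occupancies

A policy $\pi$ in an episodic Markov decision process (MDP) with states in $\mathbb R^d$ has a time-averaged state occupancy $\rho_\pi$. For a cost $c:\mathbb R^d\to[0,1]$, let $V_c^\pi=\mathbb E_{\rho_\pi}[c]$. The expert $\pi_E$ lies in a known finite class $\Pi$ and has occupancy $\rho_E$. Our lower bound uses the *one-step MDP*, in which the policy chooses a point of $\mathbb R^d$ and that point becomes the state.

A distribution is $(\sigma,m)$-*regular* if it has the form $\nu*\mathcal N(0,\sigma^2I)$ and its second moment is at most $m$. A class is regular if all its occupancies are. We write $D_H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$, so that $|V_c^\pi-V_c^{\pi_E}|\le D_H(\rho_\pi,\rho_E)$.

### 3.2 Diffused Scores and the Frozen Prior

For $0<t\le T$, let $\rho_{\pi,t}=\rho_\pi*\mathcal N(0,tI)$ and $s_\pi(y,t)=\nabla\log\rho_{\pi,t}(y)$. Variance-preserving schedules reduce to this form by rescaling. Suppose $\rho_\pi=\nu*\mathcal N(0,\sigma^2I)$. Put $\tau=t+\sigma^2$ and $Y=X+\sqrt\tau Z$, with $X\sim\nu$ and $Z\sim\mathcal N(0,I)$ independent. Tweedie's formula states that

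$$s_\pi(y,t)=\frac{\mathbb E[X\mid Y=y]-y}{\tau}=-\frac{\mathbb E[Z\mid Y=y]}{\sqrt\tau}.\tag{1}$$

A *prior* is a fixed measurable function $s_\psi$ that approximates $s_E:=s_{\pi_E}$. It is *uniformly $\epsilon$-accurate* if $\|s_\psi(y,t)-s_E(y,t)\|\le\epsilon$ for all $y$ and $t$. The upper bound needs only the expert-side error

$$\epsilon_{\rm score}^2:=\int_0^T\mathbb E_{y\sim\rho_{E,t}}\|s_\psi(y,t)-s_E(y,t)\|^2\,dt,\tag{2}$$

which is at most $T\epsilon^2$ for a uniformly $\epsilon$-accurate prior.

### 3.3 Diffused-State Queries

In a **diffused-state query**, the learner names any $x\in\mathbb R^d$ and $t\in(0,T]$. An independent $Z\sim\mathcal N(0,I)$ is then drawn, and the learner observes

$$y=x+\sqrt t\,Z\qquad\text{and}\qquad s_\psi(y,t).\tag{3}$$

A *learner* is a randomized, adaptive algorithm that knows the MDP and $\Pi$, makes such queries, and returns a policy $\hat\pi$, which need not lie in $\Pi$. Computation and rollouts are free. DGAIL and SMILING with Monte Carlo rewards are learners in this sense, for any discriminator and any reinforcement learning subroutine. In a *free query*, by contrast, the algorithm chooses $y$ itself.

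## 4 Method: Bounding the Cost of Score Guidance

### 4.1 An Expert Hidden by Fresh Noise

Throughout the lower bound, $d$ exceeds a universal constant. We set

$$L=d^{1/200},\qquad B=L^4,\qquad K=\lceil L\rceil,\qquad k=\lceil d^{3/5}\rceil,\qquad p=k/d.$$

The number $M$ of bases and the number $N$ of queries are integers satisfying

$$M\le e^L,\qquad T\ge1,\qquad0<\epsilon\le1,\qquad1\le N\le\frac{\epsilon M}{d^{10}T^2}.\tag{4}$$

Let $\mu$ be uniform on the set $\mathcal X$ of vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. Define the *background* $\beta=\int_0^\infty\mathcal N(0,rI)\,2(1+r)^{-3}dr$. For orthogonal matrices $U_1,\dots,U_M$, let

$$\rho_E=\Big(\frac1d\,\beta+\frac{1-1/d}{M}\sum_{u=1}^MU_u\mu\Big)*\mathcal N(0,d^{-2}I),\tag{5}$$

where $U_u\mu$ is the image of $\mu$ under $U_u$. The second moment is at most $k+2$, so $\rho_E$ is $(1/d,d)$-regular.

**Why fresh noise hides the expert.** Informally, a learner that does not know the bases receives information about them only at high noise levels. Elsewhere the background dominates the posterior. At high noise, the nonlinear part of a component's score is close to the coordinatewise cube of the noisy point in that component's basis. Iterating such a cubic map is how independent component analysis finds sparse directions (Hyvärinen & Oja, 1997). In a diffused-state query, however, the noisy point consists almost entirely of new noise. Each answer therefore restarts the iteration from a random point, usually in a different component.

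To make this precise, consider the following *rounded experiment*. Draw the $U_u$ independently from Haar measure. Answer the $n$-th query $(x_n,t_n)$ with $[s_E(y_n,t_n)]_n$. Here $[\cdot]_n$ rounds to the nearest point of an independent, uniformly shifted copy of the grid $(\epsilon/\sqrt d)\mathbb Z^d$. At the end, the learner draws $x_{N+1}\sim\rho_{\hat\pi}$ using its private randomness.

Fix a component $u$ and write $U=U_u$. Let $s^-$ be the score of the mixture (5) with that component deleted. We use three definitions.

- Query $n$ is a *hit* if $[s_E(y_n,t_n)]_n\ne[s^-(y_n,t_n)]_n$.
- A state $x$ is *flat* if $\|U^\top x\|_\infty\le B\|x\|/\sqrt d$.
- A query $(x,t)$ is *noise-dominated* if $\tau=t+d^{-2}$ satisfies $\tau\ge L^6$ and $\|x\|^2\le d^{7/10}\tau$.

Flat states are nearly orthogonal to every point of $U\mathcal X$. The next two lemmas show that flat states rarely produce hits, and that a few hits leave all states flat.

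**Lemma 1.** *Fix all the bases and a query $(x,t)$ with $x$ flat. Over the fresh noise and the grid shift, the query is a hit with probability at most $1/N$. If it is not noise-dominated, this probability is at most $e^{-L^2}$.*

**Lemma 2.** *Fix $S\subseteq\{1,\dots,N\}$ with $|S|\le K$. Let $\mathcal R_S$ be the experiment that answers query $n$ with $[s_E(y_n,t_n)]_n$ if $n\in S$ and the query is noise-dominated, and with $[s^-(y_n,t_n)]_n$ otherwise. In $\mathcal R_S$, the states $x_1,\dots,x_{N+1}$ are all flat with probability at least $1-e^{-4L^2}$.*

Both lemmas are proved in Appendix A.

### 4.2 On-Policy Loss and Algorithm

For the upper bound, let $\Pi$ be a $(\sigma,m)$-regular class in any known MDP, and let $N\ge1$ be arbitrary. Write $\tau=t+\sigma^2$, $\Lambda=\log(1+T/\sigma^2)$ and $D=2d+4\log N$.

**Algorithm 1.** Start with uniform weights $w_1$ on $\Pi$. For $n=1,\dots,N$:

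1. Draw $\pi_n\sim w_n$ and roll it out to obtain $x\sim\rho_{\pi_n}$.
2. Draw $t\in(0,T]$ with density $1/(\Lambda\tau)$, and make the diffused-state query $(x,t)$.
3. Update $w_{n+1}(\pi)\propto w_n(\pi)e^{-\ell_n(\pi)}$, where

$$\ell_n(\pi)=\min\Big\{1,\frac{\rho_{\pi,t}(y)}{\rho_{\pi_n,t}(y)}\Big\}\cdot\min\Big\{1,\frac\tau D\|s_\pi(y,t)-s_\psi(y,t)\|^2\Big\}.\tag{6}$$

Return $\hat\pi=\pi_n$ for a uniformly random $n$.

The first factor in (6) protects the expert from errors of the prior at states the expert would not visit. It also confines the feedback to regions where two candidates overlap. The next lemma shows that these regions suffice.

**Lemma 3.** *Let $\rho^1,\rho^2,\rho^3$ be $(\sigma,m)$-regular, with diffused densities $r_i(y,t)$ and scores $s_i(y,t)$. Put $e_i=\min\{D/\tau,\|s_i-s_\psi\|^2\}$. Then*

$$D_H^2(\rho^1,\rho^3)\le9\sum_{i=1}^3\int_0^T\!\!\int\min\{r_1,r_2,r_3\}\,e_i\,dy\,dt+\frac{54\Lambda}N+6\sqrt{\frac mT}.\tag{7}$$

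The proof is in Appendix C.

### 4.3 Theoretical Analysis

We state the lower bound first, then the upper bound, and finally the comparison with other forms of access to the expert.

**Theorem 1 (One expert-like state is hard to find).** *Let $d$ be sufficiently large and let $M\le\exp(d^{1/200})$. The one-step MDP has a $(1/d,d)$-regular class $\Pi$ with $\log|\Pi|\le d^3M$ and the following property.*

*Let $T\ge1$ and $0<\epsilon\le1$, and take any learner that makes $N$ diffused-state queries, where*

$$1\le N\le\frac{\epsilon M}{d^{10}T^2}.$$

*Then there are an expert $\pi_E\in\Pi$, a uniformly $\epsilon$-accurate prior and a $1$-Lipschitz cost $c$ such that:*

1. *the expert has $V_c^{\pi_E}\le d^{-1/3}$;*
2. *with probability at least $1-\exp(-d^{1/200})$, the queried states $x_1,\dots,x_N$ and a state drawn from $\rho_{\hat\pi}$ all have cost at least $1-d^{-1/3}$.*

*In particular, $\mathbb E\,V_c^{\hat\pi}-V_c^{\pi_E}\ge1-3d^{-1/3}$.*

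Appendix B contains the proof.

The environment requires no exploration or credit assignment, the expert is realizable, and the prior is accurate even far from the expert's states. The failure comes from the way the prior is queried.

**Theorem 2 (Learning the whole expert).** *Let $\Pi$ be $(\sigma,m)$-regular and let $\pi_E\in\Pi$. For every prior, Algorithm 1 satisfies*

$$\mathbb E\,D_H^2(\rho_{\hat\pi},\rho_E)\le45\,\epsilon_{\rm score}^2+\frac{36D\Lambda(1+\log|\Pi|)}N+6\sqrt{\frac mT}.\tag{8}$$

Appendix C contains the proof.

**Corollary 1 (Three forms of access).** *Consider the one-step MDP with $d$ large, $T=d^2$ and uniformly $d^{-2}$-accurate priors. Let $d^{20}\le b\le\exp(d^{1/200})$. The goal is to guarantee $|\mathbb E\,V_c^{\hat\pi}-V_c^{\pi_E}|\le1/4$ for every expert, prior and cost. In the worst case over $(1/d,d)$-regular classes with $\log|\Pi|\le b$, the required budgets are as follows.*

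| Access to the expert | Budget |
|---|---|
| Demonstrated states | $1$ |
| Free score queries | $O(d\log^2d)$ |
| Diffused-state queries | between $b/(2d^{19})$ and $O(b\,d\log d)$ |

Appendix D contains the proof.

It is unsurprising that recovering a whole distribution takes more queries as its description grows. The first two rows show that the goal in Corollary 1 needs no such recovery, since a single good state achieves it. The last row shows that diffused-state queries must nevertheless pay for the full description.

## 5 Conclusion

The cost of sampling from a diffusion model does not grow with the complexity of the distribution. We have shown that this property is lost when the model is used as a reward on freshly diffused states. Up to polynomial factors in $d$, the worst-case cost becomes the description length of the expert. To avoid it in general, a method must use the prior or the data in some further way, for example by retaining demonstrations, running the reverse process, or carrying noise between evaluations.

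## Reproducibility Statement

The paper is theoretical and reports no experiments. Appendices A–D contain the proofs, and Remark 1 states the limits of the results.

## AI Use Statement

The results and text were produced by an AI system. The proofs have not been formally verified.

## A Proofs of Lemmas 1 and 2

### A.1 Notation and Setup

Implicit constants are universal. Put $\theta=d^8T^2/(\epsilon M)$. By (4),

$$e^{-L}\le\theta\le\frac1{Nd^2},\qquad\max\{N+1,\;T^2,\;1/\epsilon\}\le e^L.\tag{9}$$

For a query $(x,t)$, define

$$\tau=t+d^{-2},\quad a=\tau^{-1/2}\le d,\quad\kappa=t/\tau,\quad\xi=aU^\top x,\quad v=\|\xi\|^2/d,\quad G=U^\top Z.$$

The normalized noisy point is $z=aU^\top y=\xi+\sqrt\kappa\,G$. In this notation, $x$ is flat if $\|\xi\|_\infty\le B\sqrt v$. The query is noise-dominated if $a\le L^{-3}$ and $v\le d^{-3/10}$.

Let $\varphi_r$ be the density of $\mathcal N(0,rI_d)$. In the coordinate $z$, the diffused component $u$ has density $P(z)=\mathbb E_{X\sim\mu}\varphi_1(z-aX)$, and

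$$\frac{P(z)}{\varphi_1(z)}=\mathbb E_X\,e^{a\langle X,z\rangle-ka^2/2}\le\exp\big(k(a\|z\|_\infty-a^2/2)\big).\tag{10}$$

Let $h_j$ be the Hermite polynomials that are orthonormal for $\mathcal N(0,1)$. In particular, $h_3(r)=(r^3-3r)/\sqrt6$. Scalar functions act on vectors coordinatewise.

### A.2 The Influence of One Component

The diffused background has density $Q(z)=\int_0^\infty\varphi_{1+r/\tau}(z)\,2(1+r)^{-3}dr$. Fix any $v'\in[0,8]$. For $r/\tau\in[v',v'+1/d]$ we have

$$\varphi_{1+r/\tau}\ge(1+1/d)^{-d/2}\varphi_{1+v'}\ge\tfrac12\varphi_{1+v'}.$$

These values of $r$ have mass at least $2(\tau/d)(1+9\tau)^{-3}$. Since $d^{-2}\le\tau\le2T$, it follows that $Q\ge\varphi_{1+v'}/(4000d^3T^2)$. The posterior probability $w$ of component $u$ therefore satisfies

$$w\le\frac{P(z)/M}{Q(z)/d}\le\frac{4000d^4T^2}M\cdot\frac{P(z)}{\varphi_{1+v'}(z)}.\tag{11}$$

The posterior mean has norm at most $\sqrt k$ under a sparse component, and at most $\|y\|$ under the background. By (1),

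$$\|s_E-s^-\|\le\frac{w(2\sqrt k+\|y\|)}\tau\le2d^{5/2}\,w\,\big(1+\|z\|/\sqrt d\big).\tag{12}$$

Two vectors with difference $\Delta$ are rounded differently with probability at most $\sqrt d\|\Delta\|_1/\epsilon\le d\|\Delta\|/\epsilon$. Hence, for every $v'\in[0,8]$,

$$\Pr(\text{hit}\mid z)\le\min\Big\{1,\ \theta\big(1+\|z\|/\sqrt d\big)\frac{P(z)}{\varphi_{1+v'}(z)}\Big\}.\tag{13}$$

### A.3 Proof of Lemma 1

*Proof.* Let $\mathcal G$ be the event that

$$\|G\|_\infty\le3L,\qquad|\langle\xi,G\rangle|\le3L\|\xi\|,\qquad\big|\|G\|^2-d\big|\le6L\sqrt d.$$

Gaussian and chi-square tail bounds give $\Pr(\mathcal G^c)\le(2d+4)e^{-9L^2/2}\le e^{-4L^2}$. On $\mathcal G$ we have $1+\|z\|/\sqrt d\le3+\sqrt v$. We bound $q:=\Pr(\text{hit and }\mathcal G)$ in four cases.

**Case 1: $v\ge8$.** On $\mathcal G$, we have $\|z\|^2\ge0.9\,dv$ and $\|z\|_\infty\le2B\sqrt v$. Maximizing the right side of (10) over $a$ gives $P/\varphi_1\le e^{2kB^2v}$, and $kB^2=o(d)$. Also $\varphi_1/\varphi_2=2^{d/2}e^{-\|z\|^2/4}$. Thus $P/\varphi_2\le e^{-dv/8}$. Taking $v'=1$ in (13) gives $q\le6e^{-d}$.

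**Case 2: $v<8$ and $a\ge16B$.** On $\mathcal G$, we have $\|z\|_\infty\le4B\le a/4$. By (10), $P/\varphi_1\le e^{-ka^2/4}$. Taking $v'=0$ gives $q\le6e^{-k}$.

In the remaining cases $a<16B$, so $1-\kappa=a^2/d^2\le1/d$. The density of $z$ is then at most $\kappa^{-d/2}\le2$ times the density of $z'\sim\mathcal N(\xi,I)$. We use (13) with $v'=v$.

**Case 3: $d^{-3/10}<v<8$ and $a<16B$.** On $\mathcal G$, we have $\|z\|^2\ge d(1+v)-24L\sqrt d$. Since $v-\log(1+v)\ge v^2/18$,

$$\log\frac{\varphi_1(z)}{\varphi_{1+v}(z)}=\frac d2\log(1+v)-\frac{v\|z\|^2}{2(1+v)}\le-\frac{dv^2}{36}+12vL\sqrt d.$$

Averaging over the Gaussian noise and then over the signs of $X$ gives

$$\mathbb E\frac{P(z')}{\varphi_1(z')}=\mathbb E_X\,e^{a\langle X,\xi\rangle}\le e^{ka^2\|\xi\|_\infty^2/2}\le e^{128kB^4v}.$$

Here $dv\ge d^{0.7}$, while $kB^4+L\sqrt d=O(d^{0.68})$. Therefore $q\le12e^{-dv^2/40}\le12e^{-d^{0.4}/40}$.

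**Case 4: $v\le d^{-3/10}$ and $a<16B$.** Define three densities on $\mathbb R$:

$$\gamma=\mathcal N(0,1+v),\qquad f=(1-p)\mathcal N(0,1)+\frac p2\sum_\pm\mathcal N(\pm a,1),\qquad g=\frac1{2d}\sum_{i,\pm}\mathcal N(\pm\xi_i,1).$$

The law $\mu$ is a product law conditioned on having $k$ nonzero entries. This event has probability at least $1/(d+1)$, because $k$ is a mode of $\mathrm{Bin}(d,p)$. Hence

$$\frac{P(z)}{\varphi_{1+v}(z)}\le(d+1)R(z),\qquad R(z):=\prod_i\frac{f(z_i)}{\gamma(z_i)}.$$

For $0<\alpha\le1$, use $\min\{1,r\}\le r^\alpha$, then independence of the coordinates, the AM–GM inequality and the evenness of $f/\gamma$. This gives

$$q\le2(12d\theta)^\alpha\,\mathbb E\,R(z')^\alpha\le2(12d\theta)^\alpha\Big(\int(f/\gamma)^\alpha g\Big)^d.\tag{14}$$

Write $\|\cdot\|_{r,\gamma}$ for the $r$-norm under $\gamma$. We claim that

$$\|g/\gamma\|_{L,\gamma}^d\le2.\tag{15}$$

This is immediate for $v=0$. For $v>0$, the bounded function $g/\gamma$ has an expansion $\sum_jg_jh_j(\cdot/\sqrt{1+v})$. Since the $h_j$ are eigenfunctions of Gaussian averaging,

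$$g_j=\Big(\frac v{1+v}\Big)^{j/2}\frac1{2d}\sum_{i,\pm}h_j\big(\pm\xi_i/\sqrt v\big).$$

We have $g_0=1$. Symmetry gives $g_1=g_3=0$, and the definition of $v$ gives $g_2=0$. The recurrence $\sqrt{j+1}\,h_{j+1}(r)=rh_j(r)-\sqrt j\,h_{j-1}(r)$ shows by induction that $|h_j|\le(2B)^j$ on $[-B,B]$. Flatness therefore gives $|g_j|\le(2B\sqrt v)^j$.

Hypercontractivity (Nelson, 1973) states that $\|\sum_jg_jh_j\|_r^2\le\sum_j(r-1)^jg_j^2$ under the standard Gaussian, for $r\ge2$. Since $LB^2v\le d^{-0.255}$,

$$\|g/\gamma\|_{L,\gamma}^2\le1+\sum_{j\ge4}(4LB^2v)^j\le1+\frac1d.$$

This proves (15).

Take $\alpha=1-1/L$. Hölder's inequality gives $\int(f/\gamma)^\alpha g\le\|g/\gamma\|_{L,\gamma}$. By (9), (14) and (15),

$$q\le4(12d\theta)^{1-1/L}\le48e\,d\theta.$$

Adding $\Pr(\mathcal G^c)\le\theta$ bounds the hit probability by $d^2\theta\le1/N$.

It remains to improve this bound when $a>L^{-3}$. We show that $f$ is then separated from every centered Gaussian. Its characteristic function is

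$$\hat f(\omega)=e^{-\omega^2/2}\big(1-p(1-\cos a\omega)\big).$$

Take $\omega=\min\{1,1/a\}$ and $\eta=1-\cos a\omega$, so that $\eta\ge L^{-6}/3$. Since $1-\cos2a\omega=4\eta-2\eta^2$,

$$\hat f(2\omega)-\hat f(\omega)^4=e^{-2\omega^2}\big[1-4p\eta+2p\eta^2-(1-p\eta)^4\big]\ge e^{-2}p\eta^2.$$

The corresponding expression for $\gamma$ vanishes, and the two expressions differ by at most $5\|f-\gamma\|_1$. Hence $\|f-\gamma\|_1=\Omega(pL^{-12})$.

Now take $\alpha=1/4$ in (14). Cauchy–Schwarz and Le Cam's inequality give

$$\int(f/\gamma)^{1/4}g\le\Big(\int\sqrt{f\gamma}\Big)^{1/2}\|g/\gamma\|_{2,\gamma}\le\Big(1-\tfrac14\|f-\gamma\|_1^2\Big)^{1/4}\|g/\gamma\|_{L,\gamma}.$$

Since $12d\theta\le1$, we obtain $q\le4\exp(-d\|f-\gamma\|_1^2/16)\le4\exp(-\Omega(d^{0.08}))$.

Thus every query that is not noise-dominated has $q\le\exp(-\Omega(d^{0.08}))$. Because $L^2=d^{0.01}$, its hit probability is at most $q+e^{-4L^2}\le e^{-L^2}\le1/N$. ∎

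### A.4 The Denoiser at High Noise

Let $F_a(z)=\mathbb E[X\mid aX+G'=z]$, where $X\sim\mu$ and $G'\sim\mathcal N(0,I)$ are independent.

**Lemma 4.** *If $a\le L^{-3}$ and $\|z\|_\infty\le4L$, then for some scalar $\lambda>0$,*

$$F_a(z)=\lambda\Big(az+\frac{a^3}6(z^3+\Delta)\Big),\qquad\|\Delta\|_\infty=O(1/L).$$

*Proof.* Put $\chi_i=\cosh(az_i)$, so that $1\le\chi_i\le1+O(a^2L^2)$. Let $\mathsf e_j$ denote the elementary symmetric polynomials, with a negative subscript on $\chi$ marking an omitted variable. Summing over signs and supports gives

$$F_a(z)_i=\sinh(az_i)\,\frac{E_i}{\mathsf e_k(\chi)},\qquad E_i:=\mathsf e_{k-1}(\chi_{-i}).$$

For $i\ne1$, we have $E_i-E_1=(\chi_1-\chi_i)\,\mathsf e_{k-2}(\chi_{-1,-i})$. Every $(k-2)$-subset of the remaining $d-2$ indices extends to a $(k-1)$-subset in $d-k$ ways, and all $\chi_j\ge1$. Double counting gives

$$\mathsf e_{k-2}(\chi_{-1,-i})\le\frac{k-1}{d-k}\,\mathsf e_{k-1}(\chi_{-1,-i})\le2pE_1.$$

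Thus $E_i=E_1(1+O(pa^2L^2))$. With $\lambda=E_1/\mathsf e_k(\chi)$,

$$F_a(z)_i/\lambda=az_i+\frac{a^3z_i^3}6+O(a^5L^5+pa^3L^3).$$

Finally, $a^2L^5+pL^3=O(1/L)$. ∎

### A.5 Proof of Lemma 2

*Proof.* Call query $j$ *active* if $j\in S$ and it is noise-dominated. The answer to an inactive query does not involve $U$. The answer to an active query involves $U$ only through $z_j=a_jU^\top y_j$ and $UF_{a_j}(z_j)$, which determine the likelihood and posterior mean of component $u$. Define

$$W_n=\mathrm{span}\{z_j,\,F_{a_j}(z_j):j<n\text{ active}\},\qquad V_n=UW_n.$$

Both spaces have dimension at most $2K$.

**The unrevealed directions.** Condition on the other bases, all noises $Z_j$, all grid shifts and the learner's private randomness. The matrix $U$ remains Haar distributed. At each active query, reveal $U^\top y_j$ and then $UF_{a_j}(z_j)$. Each step reveals the image, under $U^\top$ or $U$, of a vector that is already determined. By Haar invariance and induction, $U$ stays uniform among the orthogonal matrices consistent with the revealed vectors.

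The state $x_n$ is determined by what was revealed before query $n$. Let $x_n^\perp$ be its projection onto $V_n^\perp$. Conditionally, $U^\top x_n^\perp$ is uniform on the sphere of radius $\|x_n^\perp\|$ in $W_n^\perp$, a space of dimension at least $d/2$. The spherical cap bound and a union bound give

$$\|U^\top x_n^\perp\|_\infty\le3L\sqrt{2/d}\,\|x_n\|\qquad\text{for all }n\le N+1,\tag{16}$$

except with probability $2d(N+1)e^{-9L^2/2}$.

**The fresh noises.** Now drop the conditioning. Since $S$ is fixed, the vectors $G_j=U^\top Z_j$ for $j\in S$ are independent standard Gaussians. They all satisfy $\|G_j\|_\infty\le3L$, except with probability $2dKe^{-9L^2/2}$.

Let $\Gamma$ be the matrix with columns $G_j$ and $h_3(G_j)$ for $j\in S$. Each entry of $\Gamma^\top\Gamma/d$ is an average of $d$ independent terms, and $\mathbb E\,\Gamma^\top\Gamma/d=I$. Set a term to zero whenever one of its Gaussian arguments exceeds $3L$ in absolute value. The terms are then bounded by $(3L)^6$, and by Cauchy–Schwarz their means change by at most $L^{-2}$. Hoeffding's inequality bounds the probability of a further deviation of $L^{-2}$ by $2\exp(-\Omega(dL^{-16}))$.

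Outside these events, every entry of $\Gamma^\top\Gamma/d-I$ is at most $2L^{-2}$ in absolute value, so its operator norm is at most $4K/L^2$. Altogether, with probability at least $1-e^{-4L^2}$, both (16) and the following hold:

$$\max_{j\in S}\|G_j\|_\infty\le3L,\qquad\|\Gamma\zeta\|\ge\tfrac34\sqrt d\,\|\zeta\|\quad\text{for all }\zeta.\tag{17}$$

**Induction.** Assume (16) and (17), and suppose that $x_1,\dots,x_{n-1}$ are flat. For an active $j<n$, we have $\|\xi_j\|_\infty\le Bd^{-0.15}=d^{-0.13}$ and $1-\kappa_j\le1/d$. Hence $\|z_j-G_j\|_\infty\le2d^{-0.13}$.

By Lemma 4, $\mathrm{span}\{z_j,F_{a_j}(z_j)\}$ is spanned by two vectors within sup-distance $O(1/L)$ of $G_j$ and $h_3(G_j)$. Write any $\omega\in W_n$ as a combination of these perturbed columns, with coefficient vector $\zeta$. By (17),

$$\|\omega\|\ge\big(\tfrac34-O(\sqrt K/L)\big)\sqrt d\,\|\zeta\|,\qquad\|\omega\|_\infty\le O(\sqrt KL^3)\|\zeta\|.$$

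Therefore $\|\omega\|_\infty\le O(L^{7/2})\|\omega\|/\sqrt d$. Apply this to $\omega=U^\top(x_n-x_n^\perp)$ and add (16). We obtain

$$\|U^\top x_n\|_\infty\le O(L^{7/2})\frac{\|x_n\|}{\sqrt d}\le B\frac{\|x_n\|}{\sqrt d},$$

so $x_n$ is flat. ∎

## B Proof of Theorem 1

*Proof.* We first analyze the rounded experiment. We then make the prior deterministic and the class finite.

**Step 1: all states are flat in every basis.** Fix $u$. Let $A_n$ be the event that $x_1,\dots,x_n$ are flat and query $n$ is a hit. Conditionally on all the bases and everything preceding the noise of query $n$, Lemma 1 bounds the probability of $A_n$ by $1/N$. More than $K$ of these events therefore occur with probability at most

$$\binom N{K+1}N^{-(K+1)}\le\frac1{(K+1)!}.$$

By the same lemma, some $A_n$ occurs at a query that is not noise-dominated with probability at most $Ne^{-L^2}$.

Suppose neither exception occurs, and let $S=\{n:A_n\text{ occurs}\}$. Run $\mathcal R_S$ with the same bases, noises, shifts and private randomness. Consider the queries before the first non-flat state. At those in $S$, both experiments return the rounded value of $s_E$. The others are not hits, so the rounded values of $s_E$ and $s^-$ agree. By induction, the experiments coincide up to and including the first non-flat state.

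Thus, outside the two exceptions, a non-flat state in the rounded experiment implies one in $\mathcal R_S$ for some $|S|\le K$. There are at most $(N+1)^K$ such sets. By Lemma 2 and (9), the probability of a non-flat state is at most

$$\frac1{(K+1)!}+Ne^{-L^2}+(N+1)^Ke^{-4L^2}\le e^{-3L}.$$

A union bound over $u$ shows that $x_1,\dots,x_{N+1}$ are flat in all $M$ bases, except with probability $e^{-2L}$.

**Step 2: freezing the prior.** Partition $\mathbb R^d$ into cubes of side $\eta$, and give each cube an independent grid shift. Define $s_\psi(y,t)$ by rounding $s_E(y,t)$ with the shift of the cube containing $y$.

This experiment can be coupled to the rounded experiment until two of $y_1,\dots,y_N$ fall in the same cube. In the rounded experiment these points are almost surely distinct, because every $t_n>0$. The probability of a shared cube therefore tends to zero with $\eta$. For small enough $\eta$, the conclusion of Step 1 fails with probability at most $e^{-L}$.

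By averaging, we can fix bases and shifts for which this bound still holds. The prior is now a fixed measurable function within $\epsilon/2$ of $s_E$ everywhere.

**Step 3: a finite class.** Let $\delta=e^{-2L}$. The orthogonal group has a $\delta$-net in operator norm with at most $(3/\delta)^{d^2}$ elements. Let $\Pi$ consist of the policies (5) whose bases all lie in this net. Then $\log|\Pi|\le d^3M$, and $\Pi$ depends only on $d$ and $M$.

Take as the expert the policy obtained by replacing each $U_u$ with a nearest net point $\widetilde U_u$. We check that this moves the score by at most $\epsilon/2$, so that $s_\psi$ is uniformly $\epsilon$-accurate. Note that $\|z\|=a\|y\|$ does not depend on the basis.

Suppose first that $\|z\|\ge d^2$. Then $\|aX\|\le d^{3/2}\le\|z\|/10$ for $X\in\mathcal X$, so $P(z)/\varphi_2(z)\le e^{-\|z\|^2/8}$ in every basis. By (11), the sparse components have total posterior probability at most $4000d^4T^2e^{-\|z\|^2/8}$. Arguing as in (12), both scores lie within $e^{-d}\le\epsilon/4$ of the background score.

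Suppose instead that $\|z\|\le d^2$. Each atom $U_uX$ keeps its norm and moves by at most $\delta\sqrt k$. Its log-likelihood changes by at most $a\|z\|\delta\sqrt k\le d^{7/2}\delta$. The posterior probabilities of the atoms and of the background thus change by factors between $e^{-2d^{7/2}\delta}$ and $e^{2d^{7/2}\delta}$. By (1), the score moves by at most

$$\frac{\delta\sqrt k+4d^{7/2}\delta(\sqrt k+\|y\|)}\tau\le d^7\delta\le\frac\epsilon2.$$

**Step 4: the cost.** Define

$$c(x)=\min\Big\{1,\ k^{-1/2}\,\mathrm{dist}\Big(x,\bigcup_u\widetilde U_u\mathcal X\Big)\Big\}.$$

This function is $1$-Lipschitz. The background has weight $1/d$, and the smoothing noise has expected norm at most $d^{-1/2}$. Hence $V_c^{\pi_E}\le1/d+(dk)^{-1/2}\le d^{-1/3}$.

If $x$ is flat in $U_u$ and $X\in\mathcal X$, then $|\langle x,\widetilde U_uX\rangle|\le(B\sqrt p+\delta)\sqrt k\,\|x\|$. Minimizing over $\|x\|$ gives

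$$\|x-\widetilde U_uX\|^2\ge k\big(1-(B\sqrt p+\delta)^2\big).$$

Since $B^2p\le2d^{-0.36}$, every state that is flat in all the bases has cost at least $1-d^{-1/3}$. Step 2 completes the proof. ∎

## C Proofs of Lemma 3 and Theorem 2

### C.1 Proof of Lemma 3

*Proof.* We use a de Bruijn-type calculation for the harmonic mean $A=3/\sum_ir_i^{-1}$. It satisfies $\min_ir_i\le A\le3\min_ir_i$. Put

$$\lambda_i=\frac{r_i^{-1}}{\sum_jr_j^{-1}},\qquad\mathcal V=\sum_i\lambda_i\|s_i\|^2-\Big\|\sum_i\lambda_is_i\Big\|^2\ge0.$$

Each $r_i$ solves $\partial_tr_i=\frac12\Delta r_i$, and $\nabla r_i=r_is_i$. The chain rule gives

$$\partial_tA-\tfrac12\Delta A=-\tfrac12\sum_{i,j}\frac{\partial^2A}{\partial r_i\partial r_j}\,r_ir_j\langle s_i,s_j\rangle=A\mathcal V.$$

Integrate against smooth, compactly supported cutoffs that increase to one and whose Laplacians tend uniformly to zero. Since $\int A\,dy\le1$, the Laplacian term vanishes in the limit. Therefore

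$$1-\int A(y,0)\,dy=1-\int A(y,T)\,dy+\int_0^T\!\!\int A\mathcal V\,dy\,dt.\tag{18}$$

For the left side, $A\le(r_1r_2r_3)^{1/3}\le\frac23\sqrt{r_1r_3}+\frac13r_2$. It is thus at least $\frac13D_H^2(\rho^1,\rho^3)$.

At time $T$,

$$1-\int A\,dy\le\mathrm{TV}(r_1,r_3)+\mathrm{TV}(r_2,r_3)\le2\sqrt{m/T}.$$

The last step averages the bound $\mathrm{TV}(\mathcal N(x,TI),\mathcal N(x',TI))\le\|x-x'\|/\sqrt{2\pi T}$.

For the integral term, $\mathcal V$ is a weighted variance. It is therefore at most $\sum_i\|s_i-s_\psi\|^2$, and also at most $\max_i\|s_i\|^2$. Use the first bound if no $e_i$ equals $D/\tau$, and the second otherwise. In both cases,

$$\mathcal V\le\sum_ie_i+\sum_i\big(\|s_i\|^2-D/\tau\big)_+.$$

By (1), Jensen's inequality and $r_+\le2e^{r/4}$,

$$\int r_i\big(\|s_i\|^2-D/\tau\big)_+dy\le\frac{\mathbb E(\|Z\|^2-D)_+}\tau\le\frac{2\cdot2^{d/2}e^{-D/4}}\tau\le\frac2{\tau N}.$$

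Substituting these bounds into (18), with $A\le3\min_ir_i$ and $\int_0^Tdt/\tau=\Lambda$, gives (7). ∎

### C.2 Proof of Theorem 2

*Proof.* The losses lie in $[0,1]$, where $e^{-\ell}\le1-\ell/2$. Comparing the total unnormalized weight with the weight of $\pi_E$ gives the usual exponential-weights bound

$$\sum_n\langle w_n,\ell_n\rangle\le2\sum_n\ell_n(\pi_E)+2\log|\Pi|.\tag{19}$$

Define

$$J(\pi,\pi')=\int_0^T\!\!\int\min\{\rho_{\pi,t},\rho_{\pi',t}\}\,\min\{D/\tau,\|s_\pi-s_\psi\|^2\}\,dy\,dt.$$

Given the past and $\pi_n$, the loss $\ell_n(\pi)$ has expectation $J(\pi,\pi_n)/(D\Lambda)$. Moreover, $J(\pi_E,\pi')\le\epsilon_{\rm score}^2$ for every $\pi'$. Let $\pi_n'$ be a second, conditionally independent draw from $w_n$. Taking expectations in (19) gives

$$\frac1N\sum_n\mathbb E\,J(\pi_n',\pi_n)\le2\epsilon_{\rm score}^2+\frac{2D\Lambda\log|\Pi|}N.\tag{20}$$

Apply Lemma 3 to $(\rho_{\pi_n},\rho_{\pi_n'},\rho_E)$. The three integrals in (7) are at most $J(\pi_n,\pi_n')$, $J(\pi_n',\pi_n)$ and $\epsilon_{\rm score}^2$, respectively. The first two have the same expectation. Averaging over $n$ and using (20),

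$$\mathbb E\,D_H^2(\rho_{\hat\pi},\rho_E)\le45\epsilon_{\rm score}^2+\frac{36D\Lambda\log|\Pi|+54\Lambda}N+6\sqrt{\frac mT}.$$

Since $D\ge2$, this implies (8). ∎

## D Proof of Corollary 1

*Proof.* We treat the three rows in turn.

**Demonstrations.** Return the policy that always plays the demonstrated state. Its expected cost is exactly $V_c^{\pi_E}$ for every $c$.

**Free queries.** This is the standard reverse-diffusion guarantee (Benton et al., 2024). We include a short derivation in our normalization.

Write $\rho_E=\nu*\mathcal N(0,\sigma^2I)$. Let $N\ge\Lambda$, $\eta=e^{\Lambda/N}-1$ and $\tau_j=(T+\sigma^2)(1+\eta)^{-j}$. Put $Y_j=X+W_{\tau_j}$, where $X\sim\nu$ and $W$ is an independent Brownian motion. Then $(Y_j)$ is a Markov chain with $Y_N\sim\rho_E$, and

$$Y_{j+1}\mid(Y_j,X)\sim\mathcal N\Big(Y_j+\frac\eta{1+\eta}(X-Y_j),\ \frac{\eta\tau_j}{(1+\eta)^2}I\Big).$$

The sampler starts from $\mathcal N(0,\tau_0I)$ and uses this kernel with $X-Y_j$ replaced by $\tau_js_\psi(Y_j,\tau_j-\sigma^2)$.

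Let $m_j=\mathbb E\|X-\mathbb E[X\mid Y_j]\|^2$, which is at most $d\tau_j$. The expected KL divergence from the true transition to the sampler's transition is at most

$$\frac\eta{2\tau_j}\big(m_j+\tau_j^2\epsilon^2\big)-I(X;Y_{j+1}\mid Y_j).$$

The derivative of $I(X;X+W_\tau)$ with respect to $1/\tau$ is half the minimum mean-square error (Guo et al., 2005). That error decreases with $1/\tau$, so the information term is at least $\eta m_{j+1}/(2\tau_j)$. Summation by parts gives $\sum_j(m_j-m_{j+1})/\tau_j\le d(1+\Lambda)$. Initialization contributes at most $m/(2T)$, and $\eta\le2\Lambda/N$. By the chain rule, the output law $\hat\rho$ satisfies

$$\mathrm{KL}(\rho_E\|\hat\rho)\le\frac{d\Lambda(1+\Lambda)}N+2(T+\sigma^2)\epsilon^2+\frac m{2T}.$$

Here $\Lambda=O(\log d)$ and the last two terms are $O(1/d)$. Playing the generated state and applying Pinsker's inequality shows that $N=O(d\log^2d)$ suffices.

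**Diffused-state queries.** For the lower bound, apply Theorem 1 with $M=\lfloor b/d^3\rfloor$. It rules out every budget up to $M/d^{16}\ge b/(2d^{19})$. For the upper bound, apply Theorem 2 with $\epsilon_{\rm score}^2\le d^{-2}$ and $m/T=1/d$. Take $N=\lceil Cbd\log d\rceil$ for a large constant $C$. Then $D=O(d)$, and the right side of (8) is at most $1/16$. The expected imitation gap is therefore at most $1/4$. ∎

**Remark 1 (Limits of the results).** Theorem 1 is an asymptotic worst-case statement, and its exponents are not optimized. Its prior equals the true score up to a uniform error $\epsilon$, which may be as small as $M^{-1/2}$ while leaving a bound of $M^{1/2}/(d^{10}T^2)$. It does not treat answers of infinite precision. It also does not cover learners that inspect the prior's weights, differentiate through it, reuse noise, or add less noise than the queried level specifies. Algorithm 1 is efficient in queries only: it enumerates $\Pi$ and uses the candidates' occupancy densities.
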